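\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\frakB}{\mathfrak{B}}
\newcommand{\oD}{\overline{D}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{On identifying a gradient drift from one snapshot of a reflected diffusion: existence, uniqueness and non-uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}
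\maketitle

\begin{abstract}
We study the recovery of a time-independent gradient drift from the positions of independent paths at a single time $T$. The process is reflected in a smooth bounded domain in $\R^d$. Its initial law and its smooth, nondegenerate diffusion coefficient are known. We prove a global bound on the drift in terms of the observed density. It implies that, for every $d$, every $T>0$ and every initial law, each density $\rho$ which is positive and $C^1$ up to the boundary is produced by such a drift. For generic $\rho$ the number of drifts is finite and odd. The drift is unique if $\max\rho/\min\rho\le cT$. For $d\ge2$ this condition is sharp up to the constant: given $N$, for all large $T$ there is an open set of densities with $\max\rho/\min\rho\le C_NT$, each of which is produced by at least $2^N$ drifts. Under H\"older smoothness assumptions we derive polynomial rates of convergence of penalized maximum likelihood estimators to the set of solutions, and the minimax rate near generic densities.
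\end{abstract}

\section{Introduction}\label{sec:intro}

Populations of particles or cells are often modeled by independent solutions of a stochastic differential equation
\[
d\mathbf X_t=\bmu(\mathbf X_t)\,dt+\sigma(\mathbf X_t)\,d\mathbf W_t .
\]
If individuals cannot be tracked, the data may consist of a single snapshot. This means that $n$ independent paths are started from a known law $\nu$, and only their positions $\mathbf Y_1,\dots,\mathbf Y_n$ at one time $T>0$ are recorded. We ask what such data reveal about the drift $\bmu$ when $\sigma$ is known.

Let $D\subset\R^d$ be a smooth, bounded, connected domain. Assume that $\sigma$ is smooth and that $a:=\frac12\sigma\sigma^\top$ is positive definite on $\oD$. The initial law $\nu$ is any probability measure on $\oD$, for example a point mass. The density of the reflected process is described by the Fokker-Planck equation
\begin{equation}\label{eq:fp}
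\partial_tu=\Div(a\nabla u-\bmu u)\ \text{ in }D,\qquad
(a\nabla u-\bmu u)\cdot\mathbf n=0\ \text{ on }\partial D,\qquad u(0)=\nu .
\end{equation}
As in \cite{DH} we use the divergence form. For non-constant $\sigma$ the It\^o drift then differs from $\bmu$ by the known field $\Div a$. Since only one scalar function is observed, we consider gradient drifts
\[
\bmu=a\nabla V,\qquad V\in\X:=C^1(\oD)/\R,\qquad \|V\|_\X:=\|\nabla V\|_\infty .
\]
For $d=1$ every continuous drift has this form. Let $\calP$ be the set of probability densities in $C^1(\oD)$ which are positive on $\oD$. The forward operator is
\[
F:\X\to\calP,\qquad F(V):=u(T).
\]

Dunker \& Hohage \cite{DH} proposed to invert such operators by penalized maximum likelihood. With the empirical measure $\Phi_n$ of the data, a set $\frakB$ of admissible parameters and a penalty $\calR$, their estimator reads
\begin{equation}\label{eq:mle}
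\widehat V_\alpha\in\argmin_{V\in\frakB}\Big[-\int\ln F(V)\,d\Phi_n+\alpha\calR(V)\Big].
\end{equation}
They proved general convergence theorems for \eqref{eq:mle} and for a Newton-type method. For the stationary equation they verified the assumptions of these theorems, in particular the tangential cone condition
\begin{equation}\label{eq:tcc}
\|F(V+h)-F(V)-F'[V]h\|_{L^2}\le\eta\,\|F(V+h)-F(V)\|_{L^2}.
\end{equation}
The snapshot problem, in which the observations are exactly independent, was examined only numerically. For the stationary equation the inverse operator is simply $\rho\mapsto\ln\rho$. At a finite time there is no such formula. It is not evident which densities can occur, whether they determine the drift, or even whether they bound it.

Coefficient identification from final time data goes back at least to Isakov \cite{Isakov}. For drifts, Cen, Zhang \& Zhang \cite{CZZ} and Zhang, Zhang \& Zhang \cite{ZZZ} prove uniqueness in one and two dimensions in settings where the drift is the fixed point of a monotone operator. Triki \cite{Triki} recovers a diffusivity if the final time is large. Lavenant et al.\ \cite{LZKS}, Guan et al.\ \cite{Guan} and Yu \& Li \cite{YL} obtain identifiability from the marginals on a whole time interval, and in \cite{Guan} also from three marginals at random times for countably many candidates. Source conditions for data from tracked particles are studied by Tenbrinck et al.\ \cite{TUWW}. Concerning existence, Ekstr\"om, Hobson, Janson \& Tysk \cite{EHJT} use a mapping degree to show that generalized time-homogeneous martingale diffusions on the line attain every law with the right mean; see also Noble \cite{Noble}. De Nitti \& Fern\'andez-Real \cite{DF} treat transport without noise by autonomous, possibly discontinuous vector fields. We are not aware of a global result on the range or the fibers of $F$.

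Our results are stated in terms of the contrast
\[
K(\rho):=\max\rho/\min\rho .
\]
We will show the following, with no prior bound on the drift.
\begin{enumerate}
\item For all $d$, $T$ and $\nu$, the operator $F$ is proper and maps onto $\calP$. On an open dense subset of $\calP$ the number of solutions is finite and odd (Theorems \ref{thm:apriori} and \ref{thm:range}).
\item If $K(\rho)\le c_0T$, where $c_0$ depends only on $D$ and $\sigma$, there is exactly one solution (Theorem \ref{thm:unique}).
\item If $d\ge2$, then for all $\nu$ and $N$ and all sufficiently large $T$ there is an open set of densities of contrast $\mathcal O(T)$ with at least $2^N$ solutions (Theorem \ref{thm:many}). For such $T$ there are drifts near which \eqref{eq:tcc} fails for every $\eta<1$ (Corollary \ref{cor:tcc}).
\end{enumerate}

The main tool is a monotonicity formula for exponential moments of $\partial_t\ln u$. It was suggested by thermodynamic uncertainty relations, which bound the second moment of $\partial_t\ln u$ by the entropy production; see Ito \& Dechant \cite{ID}, Koyuk \& Seifert \cite{KS} and Nishiyama \& Hasegawa \cite[eq.~(27)]{NH}. For non-uniqueness we reduce \eqref{eq:fp} to a Markov chain, in the spirit of the Kramers-Smoluchowski limits in \cite{PSV,ET}. The chain has the rates of Scharfetter \& Gummel \cite{SG}, and its graph imitates a two-transistor flip-flop circuit.

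Section \ref{sec:fp} contains the monotonicity formula, and Section \ref{sec:range} the a priori bound and the existence theorem. Uniqueness and non-uniqueness are treated in Sections \ref{sec:unique} and \ref{sec:many}. Convergence rates follow in Section \ref{sec:rates}.

\section{Fokker-Planck equation}\label{sec:fp}

We fix $q:=d+2$, so that $W^{2,q}(D)$ is compactly embedded in $C^1(\oD)$. Integrals without a measure are Lebesgue integrals over $D$, and $\osc f:=\max f-\min f$. For a positive weight $\omega\in C^1(\oD)$ let
\[
\Gamma(f,h):=a\nabla f\cdot\nabla h,\qquad\Gamma(f):=\Gamma(f,f),\qquad
L_\omega f:=\omega^{-1}\Div(\omega a\nabla f).
\]
All elliptic operators and equations carry the boundary condition $a\nabla f\cdot\mathbf n=0$. In Sections \ref{sec:fp}--\ref{sec:unique} constants $C$ depend only on $D$ and $\sigma$.

For $V\in\X$ let $\pi:=e^V/\int e^V$. The Markov semigroup $P_t:=\exp(tL_\pi)$ is self-adjoint on $L^2(\pi)$. If $k_t$ denotes its kernel with respect to $\pi\,dx$, the solution of \eqref{eq:fp} is
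\[
u=\pi p,\qquad p(t,x):=\int k_t(x,y)\,\nu(dy),\qquad\partial_tp=L_\pi p .
\]
We write $\ell:=\ln p$ and $g:=\partial_tp/p=\partial_t\ln u$. With $\rho=F(V)$ we have
\begin{equation}\label{eq:elliptic}
V=\ln\rho-\ell(T)\ \text{ in }\X,\qquad L_\rho\,\ell(T)=g(T),
\end{equation}
since $\rho\nabla\ell(T)=\pi\nabla p(T)$. The next lemma collects standard facts, with the dependence of the constants that we need.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item Let $t>0$ and $j\ge0$. The map $V\mapsto\partial_t^jp(t)$ from $\X$ to $W^{2,q}(D)$ is real analytic. On bounded sets it is bounded and Lipschitz continuous, and $p(t)$ has a positive lower bound. If $V$ is bounded in $C^s(\oD)$ with $1<s\notin\mathbb N$, then $p(t)$ is bounded in $C^{s+1}(\oD)$.
\item For $j=0,1$ we have $|\partial_t^jk_t|\le Ct^{-j}\big(1+K(\pi)/t\big)^{q/2}$.
\item Let $\Div(\omega a\nabla f)=S$. If $|\{f>c\}|\le|D|/2$, then
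\[
\max f\le c+C\,\|S\|_{L^q(\{f>c\})}/\min\omega .
\]
In particular, $\osc f\le CK(\rho)\|L_\rho f\|_{L^q(\rho)}$ for $\rho\in\calP$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) The domain of $L_\pi=\Div(a\nabla\,\cdot)+\Gamma(V,\cdot)$ does not depend on $V$, and the second term is of lower order and linear in $V$. By the resolvent estimates in \cite[Chapter 3]{Lunardi} and the Dunford integral, $L_\pi^jP_t:L^m\to W^{2,m}$ depends holomorphically on complex $V$ for $1<m<\infty$, with bounds on bounded sets. The semigroup law and Sobolev embeddings give the same for $L_\pi^jP_t:L^2\to W^{2,q}$. Now use $\partial_t^jp(t)=L_\pi^jP_{t/2}(\pi^{-1}P_{t/2}'\nu)$, where $P'_{t/2}$ is the transpose of $P_{t/2}:L^2\to C(\oD)$. The lower bound follows from $\int\pi p=1$ and the parabolic Harnack inequality up to the boundary \cite{GSC}. The last claim follows from Schauder estimates for the equations $L_\pi\partial_t^jp=\partial_t^{j+1}p$.

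2) Let $q^*:=2q/(q-2)$. The unweighted Sobolev-Poincar\'e inequality and $\max\pi\ge1/|D|$ give
\[
\|f\|_{L^{q^*}(\pi)}^2\le C\Big(K(\pi)\int\pi\Gamma(f)+\|f\|^2_{L^2(\pi)}\Big).
\]
Hence $\|P_t\|_{L^2(\pi)\to L^\infty}\le C(1+K(\pi)/t)^{q/4}$, see \cite[Section 2.4]{Davies}. Write $L_\pi^jP_t=P_{t/3}(L_\pi^jP_{t/3})P_{t/3}$ and bound the middle factor by the spectral theorem.

3) For $c'\ge c$ put $A(c'):=|\{f>c'\}|$. The function $(f-c')_+$ vanishes on half of $D$. Testing with it and using Sobolev's inequality, we find for $c''>c'$ that
\[
(c''-c')A(c'')^{1/q^*}\le\frac{C\|S\|_{L^q(\{f>c\})}}{\min\omega}\,A(c')^{1-1/q-1/q^*}.
\]
As $1-1/q-1/q^*>1/q^*$, Stampacchia's iteration lemma \cite{Stampacchia} yields the first claim. Apply it to $\pm f$ with $c$ a median, and note that $\|\rho h\|_{L^q}\le C\max\rho\,\|h\|_{L^q(\rho)}$.
\end{proof}

The following identity involves no constant depending on $V$ or $d$. All global results below rest on it.

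\begin{proposition}\label{prop:mono}
Let $b\in\R$ and $t\ge t_0>0$. Put $\lambda:=2b(t-t_0)$ and $\Psi:=\exp(\lambda g+b^2\ell)$. Then
\[
\frac{d}{dt}\int u\Psi=-\int u\Psi\,\Gamma\big(\lambda g+b(1+b)\ell\big)\le0 .
\]
\end{proposition}

\begin{proof}
The function $p$ is positive and smooth in $t$ with values in $W^{2,q}(D)$, so $\Psi$ and $g\Psi$ are admissible test functions. Since $p\,\partial_tg=\partial_t^2p-g\,\partial_tp$,
\[
\frac d{dt}\int\pi p\Psi=\int\pi\Big[(1+b)^2\Psi\,\partial_tp+\lambda\big(\Psi\,\partial_t^2p-g\Psi\,\partial_tp\big)\Big].
\]
We insert $\partial_tp=L_\pi p$ and $\partial_t^2p=L_\pi(pg)$ and integrate by parts. The right hand side becomes
\[
-\int\pi\Big[(1+b)^2\Gamma(\Psi,p)+\lambda\big(p\,\Gamma(\Psi,g)-\Psi\,\Gamma(g,p)\big)\Big].
\]
With $\nabla p=p\nabla\ell$ and $\nabla\Psi=\Psi(\lambda\nabla g+b^2\nabla\ell)$ this equals
\[
-\int u\Psi\Big[\lambda^2\Gamma(g)+2\lambda b(1+b)\Gamma(g,\ell)+b^2(1+b)^2\Gamma(\ell)\Big].\qedhere
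\]
\end{proof}

\section{General solvability results for snapshot data}\label{sec:range}

\subsubsection*{An a priori bound.}
The observed density controls the error of the stationary inversion formula $V=\ln\rho$, whatever the drift and the initial law may be.

\begin{theorem}\label{thm:apriori}
Let $V\in\X$, $\rho=F(V)$ and $\varepsilon:=K(\rho)/T$. Then
\begin{equation}\label{eq:apriori}
\osc(V-\ln\rho)\le C\varepsilon(1+\varepsilon).
\end{equation}
Moreover, if $\|\ln\rho\|_\X\le R$, then $\|V\|_\X$ is bounded by a constant which depends only on $D$, $\sigma$, $T$ and $R$. Neither bound depends on $\nu$.
\end{theorem}

\begin{proof}
Let $M:=\osc\ell(T)=\osc(V-\ln\rho)$ and $\Sigma:=1+\max\ell(T/2)-\min\ell(T)$. As $\int\pi p=1$, we have $\min\ell(t)\le0\le\max\ell(t)$. Thus $\Sigma\ge1$ and $|\ell(T)|\le M$. Proposition \ref{prop:mono} with $t_0=T/2$ gives
\[
\int\rho\exp\big(bTg(T)\big)\le\exp(b^2\Sigma)\qquad\text{for all }b\in\R .
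\]
The choices $b=\pm\Sigma^{-1/2}$ yield $\int\rho\exp(T|g(T)|/\sqrt\Sigma)\le2e$, and hence
\begin{equation}\label{eq:gq}
\|g(T)\|_{L^q(\rho)}\le C\sqrt\Sigma/T .
\end{equation}
By \eqref{eq:elliptic} and Lemma \ref{lem:basic}(3), $M\le C\varepsilon\sqrt\Sigma$. On the other hand $K(\pi)\le e^MK(\rho)$, so Lemma \ref{lem:basic}(2) implies
\[
\Sigma\le C+\tfrac q2\ln(1+2\varepsilon e^M)+M\le C(1+\varepsilon+M).
\]
Therefore $M^2\le C\varepsilon^2(1+\varepsilon+M)$, which proves \eqref{eq:apriori}.

If $\|\ln\rho\|_\X\le R$, then $M$ and $\Sigma$ are bounded, and so is $\|g(T)\|_{L^q}$ by \eqref{eq:gq}. The $W^{2,q}$ estimate for \eqref{eq:elliptic} now bounds $\ell(T)$ in $C^1(\oD)$.
\end{proof}

\subsubsection*{The range of the forward operator.}
The logarithm is a homeomorphism from $\calP$ onto $\X$, so we may replace $F$ by
\[
G:\X\to\X,\qquad G(V):=\ln F(V)=V+\ell(T).
\]
By Lemma \ref{lem:basic}(1), $G$ is analytic, and both $G$ and $G'[V]$ are compact perturbations of the identity. We call $\rho\in\calP$ \emph{regular} if $G'[V]$ is invertible for all $V\in F^{-1}(\rho)$.

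\begin{theorem}\label{thm:range}
For every $d\ge1$, every $T>0$ and every initial law $\nu$ the following holds.
\begin{enumerate}
\item $G$ is proper and has Leray-Schauder degree one. In particular, $F^{-1}(\rho)$ is nonempty and compact for every $\rho\in\calP$.
\item The regular densities form an open dense subset of $\calP$. Each of them has a finite, odd number of preimages.
\item If $\rho\in\calP\cap C^s(\oD)$ with $1<s\notin\mathbb N$, then every $V\in F^{-1}(\rho)$ is in $C^s(\oD)$.
\end{enumerate}
\end{theorem}

\begin{proof}
1) For $\tau\in[0,1]$ let $G_\tau(V):=V+\ln(1-\tau+\tau p(T))$. This is a compact homotopy from the identity to $G$. The function $\pi(1-\tau+\tau p)$ solves \eqref{eq:fp} with the initial law $(1-\tau)\pi\,dx+\tau\nu$. This law depends on $V$, but Theorem \ref{thm:apriori} holds uniformly over all initial laws. Hence $\|G_\tau(V)\|_\X\le R$ implies a bound on $\|V\|_\X$ which is independent of $\tau$. It follows that $G$ is proper and that, for any given value, its degree on large balls is one.

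2) The critical points form a closed set, and proper maps are closed. So the regular values are open. They are dense by the Sard-Smale theorem \cite{Smale}, since $\X$ is separable and $G$ is a smooth Fredholm map of index zero. A regular fiber is compact and discrete, and the local degrees $\pm1$ of its points sum to one.

3) We have $V=\ln\rho-\ell(T)$ with $\ell(T)\in C^{2-d/q}(\oD)$. Now apply the last statement of Lemma \ref{lem:basic}(1) repeatedly.
\end{proof}

\begin{remark}
In the language of control theory, a static potential steers any initial law exactly to any $\rho\in\calP$ in any prescribed time. In statistical terms, one snapshot can never refute an assumed value of $\sigma$, $T$ or $\nu$ unless the potential is restricted.
\end{remark}

\section{Uniqueness of the drift}\label{sec:unique}

\begin{theorem}\label{thm:unique}
There is a constant $c_0>0$ depending only on $D$ and $\sigma$ such that every $\rho\in\calP$ with $K(\rho)\le c_0T$ is regular and has exactly one preimage in $\X$.
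\end{theorem}

The proof needs a perturbation estimate whose constant does not involve derivatives of the potentials. Indices $1$ and $2$ refer to two potentials $V_1$ and $V_2$, and $L_i:=L_{\pi_i}$.

\begin{lemma}\label{lem:perturb}
Suppose that $K(\pi_1),K(\pi_2)\le3K$ and $T\ge8K$ for some $K\ge1$. Let $h:=V_2-V_1$ satisfy $\osc h\le2$, and put
\[
J(h)^2:=\sup_x\int_0^KP^1_t\Gamma(h)(x)\,dt,\qquad\|h\|_*:=\osc h+J(h).
\]
Then $|\partial_t^jk^1_T-\partial_t^jk^2_T|\le CT^{-j}\|h\|_*$ for $j=0,1$.
\end{lemma}

\begin{proof}
Let $f\in C_c^\infty(D)$ with $|f|\le1$, and put $f_t:=P^2_{K-t}f$. As $L_2=L_1+\Gamma(h,\cdot)$,
\begin{align*}
\frac d{dt}P^1_tf_t&=-P^1_t\Gamma(h,f_t),\\
\frac d{dt}P^1_t(f_t^2)&=2P^1_t\big(\Gamma(f_t)-f_t\Gamma(h,f_t)\big)\ge P^1_t\big(\Gamma(f_t)-\Gamma(h)\big).
\end{align*}
The second line gives $\int_0^KP^1_t\Gamma(f_t)\,dt\le1+J^2$ with $J=J(h)$. The first line then yields
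\[
|P^1_Kf-P^2_Kf|\le\min\{2,J\sqrt{1+J^2}\}\le2J .
\]
So the transition densities $A^i_x:=\pi_ik^i_K(x,\cdot)$ satisfy $\|A^1_x-A^2_x\|_{L^1}\le2J$. We also have $|\pi_1/\pi_2-1|\le C\osc h$, and $A^i_x\le C\pi_1$ by Lemma \ref{lem:basic}(2). From $k^i_{2K}(x,y)=\int A^i_xA^i_y/\pi_i$ we obtain
\begin{equation}\label{eq:k2K}
|k^1_{2K}-k^2_{2K}|\le C\|h\|_*,\qquad k^i_{2K}\le C .
\end{equation}

Next let $\lambda\ne0$ with $|\arg\lambda|\le3\pi/4$. The forms of $\lambda-L_i$ are uniformly coercive in the norm given by $\|v\|_\lambda^2:=\int\pi_1(|\lambda||v|^2+\Gamma(v,\bar v))$. Hence $v_i:=(\lambda-L_i)^{-1}f$ satisfies $\|v_i\|_\lambda\le C|\lambda|^{-1/2}\|f\|_{L^2(\pi_1)}$. Subtracting the two weak formulations gives
\[
\|v_1-v_2\|_\lambda\le C\osc h\,|\lambda|^{-1/2}\|f\|_{L^2(\pi_1)} .
\]
Thus the resolvents differ by at most $C\osc h/|\lambda|$ on $L^2(\pi_1)$. The Dunford integral yields, in the same operator norm,
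\begin{equation}\label{eq:L2pert}
\|L_1^jP^1_t-L_2^jP^2_t\|\le Ct^{-j}\osc h,\qquad\|L_i^jP^i_t\|\le Ct^{-j}.
\end{equation}
The claim follows from \eqref{eq:k2K}, \eqref{eq:L2pert} and
\[
\partial_t^jk^i_T(x,y)=\int\pi_i\,k^i_{2K}(x,\cdot)\,L_i^jP^i_{T-4K}k^i_{2K}(y,\cdot).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unique}]
Let $K:=K(\rho)$, and evaluate $p$, $\ell$ and $g$ at time $T$. Take $c_0\le1/8$ so small that the right hand side of \eqref{eq:apriori} is at most one. Then every preimage of $\rho$ satisfies
\[
|\ell|\le\osc\ell\le1,\qquad K(\pi)\le eK,\qquad|g|\le C/T,
\]
the last by Lemma \ref{lem:basic}(2). Fix a preimage $V_1$, which exists by Theorem \ref{thm:range}. It suffices to show that $h=0$ in $\X$ if either $F(V_1+h)=\rho$ or $G'[V_1]h=0$. We claim that in both cases $h$ is in the domain of $L_\rho$ in $L^q$ and
\begin{equation}\label{eq:Lh}
\gamma:=\|L_\rho h\|_\infty\le C\|h\|_*/T .
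\end{equation}

In the first case put $V_2:=V_1+h$. By \eqref{eq:elliptic} we have $h=\ell_1-\ell_2$ in $\X$ and $L_\rho h=g_1-g_2$. So \eqref{eq:Lh} follows from Lemma \ref{lem:perturb}. In the second case put $V_2:=V_1+\tau h$ and let $\tau\downarrow0$. Then $\ln F(V_2)=\ln\rho+o(\tau)$ in $\X$. The quotient $(\ell_1-\ell_2)/\tau$ converges in $W^{2,q}$, and by \eqref{eq:elliptic} its limit is $h$ up to a constant. Moreover $L_\rho(\ell_1-\ell_2)=g_1-g_2+o(\tau)$, and Lemma \ref{lem:perturb} again gives \eqref{eq:Lh}.

Normalize $h$ so that it has a zero. By Lemma \ref{lem:basic}(3), $\|h\|_\infty\le\osc h\le CK\gamma$. Since $L_1=L_\rho-\Gamma(\ell_1,\cdot)$, we have
\[
L_1\ell_1=g_1-\Gamma(\ell_1),\qquad L_1(h^2)\ge\Gamma(h)-2\gamma|h|-h^2\Gamma(\ell_1).
\]
We apply $\int_0^KP^1_t\,dt$ to both relations. The first gives $J(\ell_1)^2\le1+K\|g_1\|_\infty\le C$. The second then gives
\[
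J(h)^2\le C\|h\|_\infty^2+2K\gamma\|h\|_\infty\le C(K\gamma)^2 .
\]
Together with \eqref{eq:Lh} we find $\|h\|_*\le CK\gamma\le Cc_0\|h\|_*$. For small $c_0$ this forces $h=0$.
\end{proof}

\section{Non-uniqueness of the drift}\label{sec:many}

For $d\ge2$ the bound $c_0T$ in Theorem \ref{thm:unique} cannot be replaced by any function of $T$ with faster than linear growth.

\begin{theorem}\label{thm:many}
Let $d\ge2$, and let $D$, $\sigma$, $\nu$ and $N\in\mathbb N$ be given. There are constants $C_1$ and $T_1$ such that for each $T\ge T_1$ there is a nonempty open set of densities $\rho\in\calP$ with $K(\rho)\le C_1T$ and with at least $2^N$ preimages under $F$.
\end{theorem}

These densities are concentrated on finitely many cells, which exchange mass on the time scale $T$. We first solve the resulting finite-dimensional problem.

\subsubsection*{A network with many solutions.}
Consider the following directed graph with resistances $R_{ij}$:
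\[
\begin{array}{c|ccccccc}
i\to j&0\to1&0\to3&1\to2&2\to4&2\to5&3\to4&3\to5\\\hline
R_{ij}&N/20&N/20&19/8&6&6&12&36
\end{array}
\]
It is a subdivision of the complete bipartite graph with parts $\{2,3\}$ and $\{0,4,5\}$, so it is planar. We glue $N$ copies at the vertex $0$ and obtain a planar graph with a vertex set $I$ of size $5N+1$. Vectors $z\in\R^I$ with $z_0=0$ are identified with points of $\R^{5N}$, and $e_j$ denotes the $j$th unit row vector.

Given a positive probability vector $m$ and conductances $c_{ij}=c_{ji}>0$ on the edges, let $Q(z)$ be the Markov generator with rates
\begin{equation}\label{eq:SG}
Q_{ij}(z):=\frac{c_{ij}}{m_i}\,\frac{z_i-z_j}{1-e^{z_j-z_i}}
\end{equation}
in both directions along each edge. For a row vector $v$ put
\[
\Theta(z,v):=\Big(e^{z_i}\Big(\frac{v_i}{m_i}-1\Big)-\Big(\frac{v_0}{m_0}-1\Big)\Big)_{i\ne0},\qquad
\Theta_\infty(z):=\Theta\big(z,e_0e^{Q(z)}\big).
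\]

\begin{lemma}\label{lem:network}
There exist $m$, $(c_{ij})$ and $2^N$ balls $U\subset\R^{5N}$ with disjoint closures such that $z_i\ne z_j$ on $\overline U$ for adjacent $i,j$, $\Theta_\infty\ne0$ on $\partial U$, and $\deg(\Theta_\infty,U,0)\ne0$.
\end{lemma}

\begin{proof}
For $y\in\R^{5N}$ let $Q^+(y)$ be the generator with rates $w_{ij}:=(y_i-y_j)/R_{ij}$ along the directed edges only. We use it where all these rates are positive. In each copy put
\begin{gather*}
\kappa_0:=w_{01}+w_{03},\qquad\kappa_1:=w_{12},\qquad\kappa_2:=w_{24}+w_{25},\\
\kappa_3:=w_{34}+w_{35},\qquad\zeta:=y_5-y_4 .
\end{gather*}
These are linear coordinates for $y$. Of the mass entering a copy, the fraction
\[
H(\kappa,\zeta):=\frac{w_{01}}{\kappa_0}\frac{w_{24}}{\kappa_2}+\frac{w_{03}}{\kappa_0}\frac{w_{34}}{\kappa_3}
\]
is eventually absorbed at its vertex $4$. At $\kappa^*:=(3/N,2,1,1)$ one computes
\begin{gather*}
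w_{24}=\frac{6+\zeta}{12},\qquad w_{34}=\frac{36+\zeta}{48},\qquad\frac{w_{01}}{\kappa_0}=\frac12-\frac56(\zeta-5),\\
H(\kappa^*,\zeta)=\frac{85}{96}-\frac5{96}(\zeta-5)^2 .
\end{gather*}
At both points $\zeta=5\pm\frac12$ all rates are positive, $H=335/384$ and $\partial_\zeta H\ne0$. Hence the map which assigns to $y$ the values $(\kappa,H)$ of all copies takes the value $\xi:=(\kappa^*,335/384)^N$ at $2^N$ nondegenerate points. We choose small balls $U'$ around them.

Let $\lambda>0$. To a positive probability vector $v$ we assign, for each copy, the numbers
\[
-\frac{v_1+\dots+v_5}{1-v_0}\,\frac{\ln v_0}\lambda,\quad-\frac{\ln v_1}\lambda,\quad-\frac{\ln v_2}\lambda,\quad-\frac{\ln v_3}\lambda,\quad\frac{v_4}{v_4+v_5}.
\]
This defines a continuous map $\Xi_\lambda$ from the open simplex to $\R^{5N}$. It is injective: the first entries sum to $-\lambda^{-1}\ln v_0$, and once $v_0$ is known all other components can be read off.

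Now insert $v=e_0\exp(\lambda Q^+(y))$. The first entry equals $\kappa_0$. The total exit rate from the vertex $0$ is close to $3$, so exit rates decrease strictly along the paths $0\to1\to2$ and $0\to3$. Therefore $e^{\lambda\kappa_i}v_i$ has a positive limit as $\lambda\to\infty$ for $i=1,2,3$, and the last entry tends to $H$. Thus $\Xi_\lambda(v)\to(\kappa,H)$ uniformly on each $\overline{U'}$. For a large fixed $\lambda$ this map has degree $\pm1$ at $\xi$ on every $U'$. In particular $m:=\Xi_\lambda^{-1}(\xi)$ exists. As $\Xi_\lambda$ is a homeomorphism onto an open set, $y\mapsto e_0\exp(\lambda Q^+(y))$ has degree $\pm1$ at $m$ on every $U'$.

For an edge $i\to j$ put $c_{ij}:=\lambda m_i/(\Lambda R_{ij})$. By \eqref{eq:SG}, $Q(\Lambda y)\to\lambda Q^+(y)$ uniformly on $\overline{U'}$ as $\Lambda\to\infty$. So for large $\Lambda$ the map $z\mapsto e_0e^{Q(z)}$ has degree $\pm1$ at $m$ on $U:=\Lambda U'$. Finally, $v-m\mapsto\Theta(z,v)$ is a linear isomorphism from the vectors with sum zero onto $\R^{5N}$, because $\Theta(z,v)=0$ forces all $v_i-m_i$ to have the same sign. It depends continuously on $z$ and hence preserves the degree up to sign.
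\end{proof}

Let $Z$ be the union of the closed balls $\overline U$, and let $\delta>0$ be the minimum of $|\Theta_\infty|$ on their boundaries. We fix $\eta>0$ such that for all $z\in Z$
\begin{equation}\label{eq:eta}
|v-e_0|_\infty\le3\eta,\quad|\widetilde Q-Q(z)|\le\eta\quad\Longrightarrow\quad
\big|\Theta(z,ve^{\widetilde Q})-\Theta_\infty(z)\big|\le\delta/2 .
\end{equation}

\subsubsection*{Embedding the network.}
Choose a ball $B$ whose concentric double satisfies $\overline{2B}\subset D$ and $\nu(2B)\le\eta$. The cell of the vertex $0$ is $\Omega_0:=D\setminus\overline B$, which is connected since $d\ge2$. The other cells $\Omega_i$ are small balls with disjoint closures in $B$. By planarity we can join the cells of each edge by a smooth connected open tube $\Omega_{ij}$ which overlaps these two cells and keeps away from the others. We take tubes with disjoint closures which meet the cells transversally. Then the union $W$ of all cells and tubes is a Lipschitz domain.

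For a measurable weight $\omega$ with positive upper and lower bounds and for $z\in\R^I$, let $h[\omega,z]$ minimize $\int\omega\Gamma(f)$ among all $f\in H^1(D)$ with $f=z_i$ on $\Omega_i$. By truncation its values lie between $\min z_i$ and $\max z_i$. The minimum is a quadratic form in $z$, whose symmetric matrix we call $\calC[\omega]$.

\begin{lemma}\label{lem:embed}
There is a positive $r\in C^\infty(\oD)$ such that the matrices
\[
Q^r_{ij}(z):=-\frac{e^{z_i}}{m_i}\,\calC_{ij}\big[re^{-h[r,z]}\big]
\]
satisfy $|Q^r(z)-Q(z)|\le\eta$ for all $z\in Z$.
\end{lemma}

\begin{proof}
Let $\vartheta_{ij}$ minimize $\int_{\Omega_{ij}}\Gamma(\vartheta)$ among the functions in $H^1(\Omega_{ij})$ which equal $0$ on $\Omega_i$ and $1$ on $\Omega_j$. Let $r_\infty$ vanish outside the tubes and equal the constant $c_{ij}/\int_{\Omega_{ij}}\Gamma(\vartheta_{ij})$ on $\Omega_{ij}$. Choose smooth, positive, uniformly bounded $r_n\ge r_\infty$ with $r_n\to r_\infty$ a.e.

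Suppose that $z^n\to z$ and that $\theta_n$ is uniformly bounded and converges in measure on the tubes to $\theta$. Then the minimal energies for $(r_ne^{-\theta_n},z^n)$ converge to the sum of the minimal energies of the separate tubes with weight $r_\infty e^{-\theta}$, and the minimizers converge in $L^2$ on the tubes. Indeed, the lower bound is weak lower semicontinuity. For the upper bound, the tube minimizers and the constants on the cells define a function in $H^1(W)$. We extend it to $H^1(D)$, correct its cell values by $z^n-z$ with fixed cutoff functions, and use dominated convergence. The minimizers converge because the limiting minimizer is unique.

With $\theta_n=0$ we see that $h[r_n,z^n]\to\psi:=z_i+(z_j-z_i)\vartheta_{ij}$ on $\Omega_{ij}$. We now apply the same statement with $\theta_n=h[r_n,z^n]$ and arbitrary cell values. Since $e^{-\psi}\nabla e^\psi=\nabla\psi$, the function $e^\psi$ is the tube minimizer for the weight $r_\infty e^{-\psi}$ and the values $e^{z_i},e^{z_j}$. Its energy is
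\[
\int_{\Omega_{ij}}r_\infty\Gamma(\psi,e^\psi)=(e^{z_j}-e^{z_i})\int_{\Omega_{ij}}r_\infty\Gamma(\psi,\vartheta_{ij})=c_{ij}(z_j-z_i)(e^{z_j}-e^{z_i}).
\]
So the tube has conductance $c_{ij}(z_j-z_i)/(e^{z_j}-e^{z_i})$. Multiplying by $e^{z_i}/m_i$ gives \eqref{eq:SG}. Hence $Q^{r_n}(z^n)\to Q(z)$ whenever $z^n\to z$ in $Z$, and we take $r=r_n$ with $n$ large.
\end{proof}

\subsubsection*{A singular limit.}
Let $\varphi_i\in C^\infty(\oD)$ be probability densities which are positive on $\Omega_i$ and vanish on $D\setminus\Omega_i$, with $\varphi_0>0$ also on $\partial D$. We define
\[
\rho_T:=c_T\Big(\sum_im_i\varphi_i+\frac rT\Big)\in\calP ,
\]
where $c_T\to1$ is the normalizing constant. Clearly $K(\rho_T)=\mathcal O(T)$. For $\theta\in C^1(\oD)$, $\gamma\in C(\oD)$ and $z\in\R^I$ consider the problem
\begin{equation}\label{eq:constrained}
\Div\big(T\rho_Te^{-\theta}a\nabla f\big)=\rho_T\gamma+\sum_ib_i\varphi_i,\qquad\int\varphi_if=z_i\quad(i\in I).
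\end{equation}
It has a unique solution $(f,b)\in W^{2,q}(D)\times\R^I$, as it is the Euler-Lagrange system of a strictly convex, coercive problem with linear constraints.

\begin{lemma}\label{lem:limit}
Let $T\to\infty$ along a sequence, and let $(f_T,b^T)$ solve \eqref{eq:constrained} with data $\theta_T,\gamma_T,z^T$. Suppose that $\theta_T$ and $\gamma_T$ are uniformly bounded, $\theta_T\to\theta$ in $L^2$, and $z^T\to z$. Then $b^T$ is bounded,
\[
f_T\to h[re^{-\theta},z]\ \text{ in }L^2,\qquad\limsup\|f_T\|_\infty\le|z|_\infty ,
\]
and $f_T\to z_0$ uniformly on $\oD\setminus2B$. If $\gamma_T=0$, then $b^T\to-\calC[re^{-\theta}]z$.
\end{lemma}

\begin{proof}
Let $\omega_T:=T\rho_Te^{-\theta_T}$. This weight is uniformly bounded below, and it equals $c_Tre^{-\theta_T}$ outside the cells. Testing with $f_T-h[re^{-\theta},z^T]$ eliminates $b^T$ and gives $\int\omega_T\Gamma(f_T)=\mathcal O(1+\|f_T\|_{H^1})$. By Poincar\'e's inequality $f_T$ is bounded in $H^1$, and $\int\varphi_i\Gamma(f_T)=\mathcal O(1/T)$. So every weak limit equals $z_i$ on $\Omega_i$. Test functions vanishing on the cells identify the limit as $h[re^{-\theta},z]$. Testing with $h_i:=h[re^{-\theta},e_i]$ gives
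\[
b_i^T=-c_T\int re^{-\theta_T}\Gamma(f_T,h_i)-\int\rho_T\gamma_Th_i ,
\]
which proves both statements on $b^T$.

Thus the right hand side of \eqref{eq:constrained} is uniformly bounded. For $c>|z|_\infty$ the measure of $\{|f_T|>c\}$ tends to zero, so Lemma \ref{lem:basic}(3) yields the bound on $\|f_T\|_\infty$. On $\oD\setminus\frac32B$ the weights $\omega_T/T$ have uniform positive upper and lower bounds. By the De Giorgi-Nash estimate up to the conormal boundary, the $f_T$ are equicontinuous on $\oD\setminus2B$. Hence they converge uniformly there.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:many}]
1) \emph{A fixed point formulation.} For $z\in Z$ and $\gamma\in C(\oD)$ let $\psi$ solve \eqref{eq:constrained} with $\theta=0$. Put $V:=\ln\rho_T-\psi$, let $u$ be the corresponding solution of \eqref{eq:fp}, and write $\tilde\pi:=\rho_Te^{-\psi}$ and $\tilde p:=u/\tilde\pi$. With $E:=\tilde p(T)-e^\psi$ define
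\[
\Theta_T(z,\gamma):=\Big(\int(\varphi_i-\varphi_0)E\Big)_{i\ne0},\qquad
\mathcal N_T(z,\gamma):=T\,\partial_tu(T)/\rho_T .
\]
The map $(z,\gamma)\mapsto\psi\in C^1(\oD)$ is continuous and compact. By Lemma \ref{lem:basic}(1) so are $\Theta_T$ and $\mathcal N_T$. We claim that
\begin{equation}\label{eq:system}
\Theta_T(z,\gamma)=0,\qquad\gamma=\mathcal N_T(z,\gamma)
\end{equation}
implies $F(V)=\rho_T$. Indeed, $\partial_tu=\Div(\tilde\pi a\nabla\tilde p)$ and $\tilde\pi\nabla e^\psi=\rho_T\nabla\psi$. So the second equation gives $\Div(T\tilde\pi a\nabla E)=-\sum_ib_i\varphi_i$. We test with $E-\int\varphi_0E$ and use the first equation to see that $E$ is constant. As $\int\tilde\pi E=\int u(T)-\int\rho_T=0$, we obtain $E=0$, that is, $u(T)=\rho_T$.

2) \emph{A bound for $\mathcal N_T$.} Let $M_0:=1+\max_Z|z|_\infty$. If $\|\psi\|_\infty\le M_0$, then $K(\tilde\pi)\le e^{2M_0}K(\rho_T)=\mathcal O(T)$. Lemma \ref{lem:basic}(2) then gives $\|\mathcal N_T\|_\infty\le A_0$ with a constant $A_0$ independent of $T\ge1$, $z$ and $\gamma$. Let $\mathcal B$ be the open ball of radius $A_0+1$ in $C(\oD)$. By Lemma \ref{lem:limit}, for large $T$ we do have $\|\psi\|_\infty\le M_0$ on all of $Z\times\overline{\mathcal B}$. Hence $\mathcal N_T$ maps this set into $\mathcal B$.

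3) \emph{The limit of $\Theta_T$.} We show that for large $T$
\begin{equation}\label{eq:close}
|\Theta_T(z,\gamma)-\Theta_\infty(z)|<\delta\qquad\text{on }Z\times\overline{\mathcal B}.
\end{equation}
By compactness of $Z$ it suffices to prove this along a subsequence of any sequence with $T\to\infty$, $z^T\to z$ and $\gamma_T\in\overline{\mathcal B}$. By Lemma \ref{lem:limit}, $\psi\to h[r,z]$ in $L^2$. Let $\chi_j$ solve \eqref{eq:constrained} with $\theta=\psi$, $\gamma=0$ and cell averages $e_j$, and call its multipliers $b_{ij}$. Lemma \ref{lem:limit} gives $b_{ij}\to-\calC_{ij}[re^{-h[r,z]}]$. For $0<\tau\le1$ put
\[
v^T_j(\tau):=\int\chi_j\,u(\tau T),\qquad\bar p_i(\tau):=\int\varphi_i\,\tilde p(\tau T).
\]
The functions $\bar p_i$ are uniformly bounded, because $\varphi_i/\tilde\pi$ is. The equation for $\chi_j$ yields
\[
\frac{d}{d\tau}v^T_j=\sum_ib_{ij}\bar p_i,\qquad v^T_j(0+)=\int\chi_j\,d\nu .
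\]
So a subsequence of $v^T$ converges uniformly to some $v$. For fixed $\tau>0$ the functions $\tilde p(\tau T)$ are uniformly bounded by Lemma \ref{lem:basic}(2). On $\Omega_i$ we have $e^{-\psi}\chi_j\to e^{-z_i}\delta_{ij}$ in $L^2$. Therefore
\[
v^T_j(\tau)=\int\rho_Te^{-\psi}\chi_j\,\tilde p(\tau T)=m_je^{-z_j}\bar p_j(\tau)+o(1).
\]
By dominated convergence $v'=vQ^r(z)$. Furthermore, $|\chi_j|\le2$ eventually, and $\chi_j\to\delta_{0j}$ uniformly outside $2B$. This gives $|v(0)-e_0|_\infty\le3\nu(2B)\le3\eta$. Finally $\int\varphi_iE\to e^{z_i}(v_i(1)/m_i-1)$, so that
\[
\Theta_T(z^T,\gamma_T)\to\Theta\big(z,v(0)e^{Q^r(z)}\big).
\]
Now \eqref{eq:close} follows from \eqref{eq:eta} and Lemma \ref{lem:embed}.

4) \emph{Conclusion.} Fix a large $T$ and one of the balls $U$. By steps 2 and 3 the homotopy
\[
(z,\gamma)\mapsto\big((1-\tau)\Theta_\infty(z)+\tau\Theta_T(z,\gamma),\ \gamma-\tau\mathcal N_T(z,\gamma)\big),\qquad0\le\tau\le1,
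\]
has no zero on the boundary of $U\times\mathcal B$. Its Leray-Schauder degree is $\deg(\Theta_\infty,U,0)\ne0$. Hence \eqref{eq:system} has a solution with $z\in U$. Since $z_i=\int(\varphi_i-\varphi_0)(\ln\rho_T-V)$, the $2^N$ balls give different elements of $\X$.

For this fixed $T$ we may replace $\rho_T$ in step 1 by any $\rho\in\calP$. The resulting maps depend continuously on $\rho$, uniformly on $Z\times\overline{\mathcal B}$, by the $W^{2,q}$ estimate and Lemma \ref{lem:basic}(1). So the degrees remain nonzero for all $\rho$ near $\rho_T$.
\end{proof}

For the stationary operator, \eqref{eq:tcc} holds near every drift with arbitrarily small $\eta$ \cite[Theorem 2]{DH}. This does not carry over to snapshots.

\begin{corollary}\label{cor:tcc}
Let $d\ge2$, and let $T\ge T_1$ with $T_1$ from Theorem \ref{thm:many} for $N=1$. There are $V\in\X$ and $h\in\X\setminus\{0\}$ such that $F'[V]h=0$, but $F(V+\tau h)\ne F(V)$ for all small $\tau\ne0$. Thus \eqref{eq:tcc} fails for every $\eta<1$ in every neighborhood of $V$ in $\X$.
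\end{corollary}

\begin{proof}
A proper local homeomorphism of a Banach space is bijective by the Banach-Mazur theorem. As $G$ is proper and not injective, some $G'[V]$ has a kernel element $h\ne0$. The analytic function $\tau\mapsto G(V+\tau h)$ is not constant, again by properness. So it takes the value $G(V)$ only at isolated points.
\end{proof}

\section{Convergence of the drift estimator}\label{sec:rates}

Let $V^\dag$ be the true potential and $\rho^\dag:=F(V^\dag)$. In view of Theorem \ref{thm:many}, the object to be estimated is in general the compact set $F^{-1}(\rho^\dag)$. It reduces to $\{V^\dag\}$ if $K(\rho^\dag)\le c_0T$. Distances are taken in $\X$, so they measure the error of the drift in the supremum norm. We write $d_H$ for the Hausdorff distance.

\begin{proposition}\label{prop:stab}
For every $\rho^\dag\in\calP$ there are $\beta\in(0,1]$, $C^\dag>0$ and a neighborhood $\mathcal U$ of $\rho^\dag$ such that
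\begin{equation}\label{eq:stab}
\dist\big(V,F^{-1}(\rho^\dag)\big)\le C^\dag\|\ln F(V)-\ln\rho^\dag\|_\X^\beta\qquad\text{for all }V\in F^{-1}(\mathcal U).
\end{equation}
If $\rho^\dag$ is regular, one can take $\beta=1$, and for all $\rho_1,\rho_2\in\mathcal U$
\begin{equation}\label{eq:hausdorff}
d_H\big(F^{-1}(\rho_1),F^{-1}(\rho_2)\big)\le C^\dag\|\ln\rho_1-\ln\rho_2\|_\X .
\end{equation}
\end{proposition}

\begin{proof}
By properness, $F^{-1}(\mathcal U)$ lies in any given neighborhood of the compact set $F^{-1}(\rho^\dag)$ if $\mathcal U$ is small. So it suffices to argue near one point $V_0$ of this set. In the regular case we apply the inverse function theorem.

In general, Lyapunov-Schmidt reduction gives analytic coordinates $(y,\xi)$ near $V_0$, with $y$ in the range and $\xi$ in the kernel of $G'[V_0]$, such that $G(V)-G(V_0)=y+\phi(y,\xi)$. Here $\phi$ is analytic with values in a finite-dimensional complement of the range. {\L}ojasiewicz's inequality \cite{Loj} for the function $\phi(0,\cdot)$ of finitely many variables gives, for some $\beta\in(0,1]$,
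\[
\dist\big(\xi,\{\phi(0,\cdot)=0\}\big)\lesssim|\phi(0,\xi)|^\beta\lesssim\big(|\phi(y,\xi)|+\|y\|\big)^\beta .
\]
This implies \eqref{eq:stab}.
\end{proof}

\begin{theorem}\label{thm:rates}
Let $V^\dag\in C^s(\oD)$ with $1<s\notin\mathbb N$.
\begin{enumerate}
\item Suppose that $s>d/2$, that $\frakB\ni V^\dag$ is bounded in $C^s(\oD)/\R$, that $\calR\ge0$ with $\calR(V^\dag)<\infty$, and that $\alpha=\mathcal O(n^{-1/2})$. With $\beta$ from \eqref{eq:stab}, every measurable minimizer \eqref{eq:mle} satisfies
\[
\mathbb E\big[\dist\big(\widehat V_\alpha,F^{-1}(\rho^\dag)\big)\big]=\mathcal O\big(n^{-\beta(s-1)/(4s+2d)}\big).
\]
\item Suppose that $\rho^\dag$ is regular, and let the true density $\rho$ range over a sufficiently small $C^s$-ball in $\calP$ around $\rho^\dag$. There is a density estimator $\widehat\rho\in\calP$ such that, uniformly in $\rho$,
\[
d_H\big(F^{-1}(\widehat\rho),F^{-1}(\rho)\big)=\mathcal O_{\mathbb P}(\delta_n),\qquad\delta_n:=\Big(\frac{\ln n}n\Big)^{(s-1)/(2s+d)} .
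\]
No estimator $\widehat V$ achieves $\dist(\widehat V,F^{-1}(\rho))=o_{\mathbb P}(\delta_n)$ uniformly in $\rho$.
\end{enumerate}
\end{theorem}

\begin{proof}
1) By Lemma \ref{lem:basic}(1) the functions $f_V:=\ln(F(V)/\rho^\dag)$, $V\in\frakB$, are bounded in $C^s(\oD)$. So they are bounded in $H^{s'}(D)$ for $d/2<s'<s$. Comparing $\widehat V_\alpha$ with $V^\dag$ in \eqref{eq:mle} gives
\[
\KL\big(\rho^\dag;F(\widehat V_\alpha)\big)\le\alpha\calR(V^\dag)+\sup_{V\in\frakB}\Big|\int f_V\,(d\Phi_n-\rho^\dag dx)\Big| .
\]
Point masses are bounded in the Hilbert space $H^{s'}(D)^*$, so the supremum has expectation $\mathcal O(n^{-1/2})$; cf.\ \cite[Corollary 5]{DH}. As the densities have uniform upper and lower bounds, $\|f_V\|_{L^2}^2\lesssim\KL(\rho^\dag;F(V))$. Interpolation between $L^2$ and $C^s$ gives $\|f_V\|_\X\lesssim\|f_V\|_{L^2}^{(s-1)/(s+d/2)}$. Since $\frakB$ is bounded, \eqref{eq:stab} holds on all of $\frakB$ with a larger constant. Jensen's inequality completes the proof.

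2) Let $h:=(\ln n/n)^{1/(2s+d)}$. Take a smooth partition of unity $(\chi_l)$ on $\oD$ and smooth compactly supported kernels $\kappa_l$ of order greater than $s$, each supported in a cone which points into $D$ on the support of $\chi_l$. The estimator
\[
x\mapsto\sum_l\chi_l(x)\int h^{-d}\kappa_l\big((y-x)/h\big)\,d\Phi_n(y)
\]
has bias $\mathcal O(h^{s-1})$ in $C^1(\oD)$. Its stochastic error in this norm is $\mathcal O_{\mathbb P}((\ln n/(nh^{d+2}))^{1/2})$, by Bernstein's inequality on a grid. Both are of order $\delta_n$, which is the classical rate \cite{Stone}. We normalize the estimator if it is positive and replace it by the uniform density otherwise. Then \eqref{eq:hausdorff} gives the upper bound.

For the lower bound take $0\ne\kappa\in C_c^\infty(\R^d)$ with mean zero. Form $\asymp h^{-d}$ densities $\rho_j:=\rho^\dag+ch^s\kappa((\cdot-x_j)/h)$ with disjointly supported perturbations. For small $c$ they lie in the given ball, and $n\KL(\rho_j;\rho^\dag)\lesssim c^2\ln n$. Their logarithms have mutual distances $\gtrsim c\,\delta_n$ in $\X$. The same holds for the sets $F^{-1}(\rho_j)$, because by Theorem \ref{thm:apriori} they lie in a bounded set, on which $G$ is Lipschitz continuous. Fano's inequality \cite[Theorem 2.5]{Tsybakov} yields the claim.
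\end{proof}

\section{Conclusions}

For gradient drifts on smooth bounded domains, the snapshot operator is a proper map of degree one onto the positive $C^1$ densities. This holds in every dimension, at every time and for every initial law. The drift is identified once $T$ exceeds a constant multiple of the contrast of the observed density. In dimension $d\ge2$ the order of this threshold is optimal, and for large $T$ non-uniqueness occurs on open sets of data. The set of solutions can nevertheless be estimated, at the minimax rate near regular densities of class $C^s$.

Some questions are not settled here. We do not decide whether $F$ is injective on all of $\X$ when $d=1$, or when $d\ge2$ and $T$ is small. Unbounded domains are not covered. Finally, the rate in part 1 of Theorem \ref{thm:rates} is slower than that in part 2, and we do not know whether the estimator \eqref{eq:mle} attains the latter.

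\end{document}
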